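# Approximating Submodular Vertex-Cover by Value Queries: The Optimal Exponent in the Number of Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy with $m$ high-order pattern potentials can be transformed to *submodular vertex-cover* (SVC) on $m$ vertices. We determine how fast a general SVC solver can be, as a function of $m$, at every approximation ratio $\alpha\in[1,2]$. For a nonnegative submodular objective given by a value oracle, the worst-case number of queries is $e^{\kappa(\alpha)m+o(m)}$, where $\kappa$ has a closed form. A randomized algorithm attains this bound in running time on every graph, and the lower bound needs no complexity assumption. The exponent has a phase transition at $\alpha^*\approx1.026$: disjoint triangles are hardest below it, and disjoint edges above it. For the narrower class of objectives that pattern energies produce, with the number of original variables unrestricted, the query exponent is the same at $\alpha=1$ and is zero for every fixed $\alpha>1$.

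## 1 Introduction

High-order terms make MAP inference difficult, and a common remedy is to transform the energy into a better-understood problem. Delong, Veksler, Osokin and Boykov [3] showed that a binary energy with $m$ pattern potentials, over any number of variables, becomes an SVC instance with only $m$ vertices. Their procedure then calls an SVC solver. Since the purpose of the transformation is to leave few vertices, one should ask how good that solver can be as a function of $m$.

Two points of the trade-off are known. Ratio 2 is achievable in polynomial time [6, 8, 10], while every fixed smaller ratio needs exponentially many evaluations of the objective [6, 8] (see also [1]). Ratio 1 is achievable by examining all minimal covers, of which there are at most $3^{m/3}$ by the Moon–Moser theorem [13]. To our knowledge, no published result identifies the exponent at any ratio in between.

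We identify it at all ratios. Write $D(p\|y)=p\ln\frac py+(1-p)\ln\frac{1-p}{1-y}$, and define

$$\kappa_2(\alpha)=\tfrac12D\big(\tfrac1\alpha\,\big\|\,\tfrac12\big),\qquad \kappa_3(\alpha)=\tfrac13D\big(\max\{\tfrac2\alpha-1,\tfrac13\}\,\big\|\,\tfrac13\big),\qquad \kappa=\max\{\kappa_2,\kappa_3\}.\tag{1}$$

Ratio $\alpha$ costs $e^{\kappa(\alpha)m+o(m)}$ queries on general graphs, and $e^{\kappa_2(\alpha)m+o(m)}$ on triangle-free graphs. Table 1 gives sample values. We also prove a tight interpolation between the two classes. At $\alpha=1$ these exponents are those of the extremal counts of maximal independent sets due to Moon and Moser [13], Hujter and Tuza [7], and Palmer and Patkós [15].

Table 1: The optimal base $c$, rounded, in the query complexity $c^{m+o(m)}$.

| ratio $\alpha$ | 1 | 1.01 | 1.05 | 1.1 | 1.25 | 1.5 | 1.75 |
|---|---|---|---|---|---|---|---|
| all graphs | 1.442 | 1.390 | 1.285 | 1.214 | 1.101 | 1.029 | 1.005 |
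| triangle-free | 1.414 | 1.375 | 1.285 | 1.214 | 1.101 | 1.029 | 1.005 |

Our lower bound hides a cheap cover in a truncated rank function, an idea from [17, 6, 8]. On disjoint edges it is the construction of Goel *et al.* [6] with a sharp tail estimate. We add triangles, and weights that let the two kinds of component be mixed without loss.

The main work is the upper bound, which says that no graph, however dense, has a larger exponent than these examples. Branching on one edge at a time may remove only one vertex per step, and in our analysis this would double $\kappa_2$. We therefore use unbalanced branchings. An inequality for products of divergences compares them with an isolated edge at all ratios simultaneously. A minimax argument handles marginal costs that change with every earlier choice.

The closest algorithmic work is that of Kulik and Shachnai [11], who introduced randomized branching analyzed by divergences for parameterized approximation of unweighted vertex-cover. Esmer *et al.* [4] found optimal exponents in a complementary model, where the cost is cardinality and the constraints are hidden. For ordinary vertex-cover, see [2] for exponential-time approximations and the preprint [14] for NP-hardness below ratio 2.

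Section 2 presents the algorithm and the matching lower bound. Section 3 returns to pattern energies.

## 2 The Query Complexity of SVC

Throughout, $G=(V,E)$ is a simple graph on $m$ vertices, and a *cover* is a set of vertices meeting every edge. Let $t\le m/3$ be a given integer such that no induced subgraph of $G$ is a disjoint union of more than $t$ triangles. One can always take $t=\lfloor m/3\rfloor$, and for triangle-free graphs one can take $t=0$. The exponent we will establish is

$$K(\alpha)=(m-3t)\,\kappa_2(\alpha)+3t\,\kappa(\alpha).\tag{2}$$

Binary entropy satisfies $|H(x)-H(x')|\le H(|x-x'|)$, so changing $\alpha$ by at most $1/m$ changes $K$ by $O(\log m)$. All implied constants are absolute. We also write $D(\nu\|\pi)$ for the Kullback–Leibler divergence of two finite distributions.

**Proposition 1.** *There is an $\alpha^*\in(1,\frac65)$ such that, on $[1,2]$, we have $\kappa_3(\alpha)>\kappa_2(\alpha)$ exactly when $\alpha<\alpha^*$.*

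*Proof.* For $\alpha\ge\frac32$ we have $\kappa_3=0$. Otherwise put $z=\frac2\alpha-1\in(\frac13,1]$. The function $6(\kappa_3-\kappa_2)=2D(z\|\frac13)-3D(\frac{1+z}2\|\frac12)$ has second derivative $\frac{2-z}{z(1-z^2)}>0$. It is negative at $z=\frac13$, at most $\frac23\ln2-\frac23<0$ at $z=\frac23$, and equal to $\ln\frac98>0$ at $z=1$. So it has one zero, which lies in $(\frac23,1)$. $\square$

Numerically, $\alpha^*\approx1.026$.

### 2.1 Review of SVC in the Oracle Model

In SVC we are given $G$ and a value oracle for a submodular function $f:2^V\to\mathbb R_{\ge0}$. Let $\mathrm{OPT}$ be the least value of $f$ on a cover. An *$\alpha$-approximation* is a cover $A$ with $f(A)\le\alpha\,\mathrm{OPT}$. Running time counts oracle calls and operations on real numbers. We use two published results: a submodular function can be minimized in polynomial time [9], and SVC has a deterministic polynomial-time 2-approximation [8].

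These let us normalize an instance. First replace $f(S)$ by $\min_{T\supseteq S}f(T)$. This function is monotone and submodular and has the same optimum, and a minimizer $T$ turns a solution back into one for the original objective. Next subtract $f(\emptyset)\ge0$. An $\alpha$-approximation for the shifted function is also one for the unshifted function.

Finally, compute a 2-approximation, of value $\tau$. If $\tau=0$ we are done. Otherwise replace $f$ by $\min\{f/(3\tau),1\}$, which is again monotone and submodular. An $\alpha$-approximation for this function has value at most $\frac23$, so it is unaffected by the truncation. Thus, for the upper bound, we may assume

$$f\text{ is monotone},\qquad f(\emptyset)=0,\qquad f\le1,\qquad\mathrm{OPT}\ge\tfrac16.\tag{3}$$

### 2.2 Branching with Submodular Costs

Fix a working ratio $\beta\in[1,2)$ and put $p=1/\beta$. In this subsection $\kappa_2,\kappa_3,\kappa$ are evaluated at $\beta$.

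We grow a set $A$ from $\emptyset$ until it is a cover. Let $G_A$ be $G-A$ with its isolated vertices deleted. Each step offers two or three *options* $T_j$ and adds one of them to $A$. Each option carries a *charge* $c_j$. Ties below are broken by a fixed rule.

*Binary step.* If some component of $G_A$ is not a triangle, pick such a component and a vertex $v$ in it according to the following table. The options are $T_1=\{v\}$ and the neighborhood $T_2$ of $v$ in $G_A$. The charges are $c_j=r_j\kappa_2$.

| component | vertex $v$ | $(r_1,r_2)$ |
|---|---|---|
| maximum degree at least 3 | of maximum degree | $(1,4)$ |
| cycle of length at least 4 | any | $(\frac43,3)$ |
| path on at least 3 vertices | neighbor of an endpoint | $(\frac53,\frac83)$ |
| single edge | any | $(2,2)$ |

*Triangle step.* If all components are triangles, pick one, say $\{v_1,v_2,v_3\}$. Option $T_j$ is the pair that omits $v_j$, and $c_j=3\kappa$.

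In either step, every cover $R$ of $G$ contains some option. We call the first $i$ with $T_i\subseteq R$ the *type* of $R$ at that step. Every row of the table has $r_1r_2\ge4$, and every charge is less than 2.

**Proposition 2.** *Every run has at most $m$ steps and total charge at most $K(\beta)$.*

*Proof.* Each step adds a vertex to $A$. For the charges we use a measure in the style of [5]. Let $\mu(A)\in[0,m]$ be the number of vertices of $G_A$, less a discount of $\frac13$ for each component that is a path on at least three vertices.

A binary option $T_j$ lowers $\mu$ by at least $r_j$. In the first row, the options remove at least 1 and 4 vertices from a component with no discount. In the second row they remove 1 and at least 3 vertices, and $T_1$ creates a discount. In the third row they remove at least 2 and 3 vertices and lose at most one discount. In the last row both remove 2 vertices.

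A triangle step lowers $\mu$ by 3. At the first such step, $G_A$ is an induced union of triangles, so there are at most $t$ triangle steps. The total charge is therefore at most $m\kappa_2+3t(\kappa-\kappa_2)=K(\beta)$. $\square$

We next account for cost, much as in the greedy analysis of [10]. At a step from $A$, write $h(S)=f(A\cup S)-f(A)$. Define the *score* of option $j$ against type $i$ as

$$g_{ij}=\beta\,h(T_i\cap T_j)-h(T_j).$$

If $R$ has type $i$, then monotonicity and submodularity give
$$h(T_i\cap T_j)\le h(R\cap T_j)\le f((A\cup T_j)\cap R)-f(A\cap R).$$
By telescoping, the total score $X$ against $R$ of consecutive steps from $A$ to $A'$ satisfies

$$-1\le X\le\beta\big(f(A'\cap R)-f(A\cap R)\big)-\big(f(A')-f(A)\big)\le2.\tag{4}$$

In particular, a complete run with score $X$ ends in a cover of value at most $\beta f(R)-X$.

The next inequality explains the condition $r_1r_2\ge4$.

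**Proposition 3.** *If $\frac12<p\le1$ and $1-p<y<p$, then $D(p\|y)\,D(p\|1-y)\le D(p\|\frac12)^2$.*

*Proof.* Write $p=\frac{1+z}2$ and $y=\frac{1+s}2$. By symmetry assume $0\le s<z$. Put
$$C(z)=D(p\|\tfrac12)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)},\qquad a=-\tfrac12\ln(1-s^2)\ge0,\qquad b=\operatorname{artanh}s.$$
The two divergences in the product are $C(z)+a\mp zb$. So we must show that
$$\psi(z):=C(z)^2-\big((C(z)+a)^2-z^2b^2\big)=z^2b^2-2aC(z)-a^2$$
is nonnegative. For fixed $s$, the series shows that $\psi$ is concave as a function of $z^2$. It suffices to check $z=s$ and $z=1$.

At $z=s$ the first divergence vanishes, so $\psi=C(s)^2\ge0$. At $z=1$ we have $\psi=(\ln2)^2-\ln y\,\ln(1-y)$. The derivative of $\ln y\,\ln(1-y)$ has the sign of $(1-y)\ln(1-y)-y\ln y$. On $[0,\frac12]$ this last function is concave and vanishes at both ends, so it is nonnegative. By symmetry, $\ln y\,\ln(1-y)$ is largest at $y=\frac12$, and $\psi(1)\ge0$. $\square$

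**Proposition 4.** *For every step and every $\lambda\ge0$, there is a distribution $\sigma$ on the options such that*
$$\sum_j\sigma_j\,e^{\lambda g_{ij}+c_j}\ge1\quad\text{for every type }i.\tag{5}$$

*Proof.* By the minimax theorem, it suffices to find, for each distribution $\pi$ on types, an option $j$ with $\sum_i\pi_ie^{\lambda g_{ij}}\ge e^{-c_j}$. We will find $j$ and a distribution $\nu$ on types such that

$$D(\nu\|\pi)\le c_j\qquad\text{and}\qquad\Pr_{i\sim\nu}[v\in T_i]\ge p\quad\text{for all }v\in T_j.\tag{6}$$

To see that (6) is enough, order $T_j$ and let $w_v\ge0$ be the successive increments of $h$. Then $h(S)\ge\sum_{v\in S}w_v$ for $S\subseteq T_j$, with equality at $S=T_j$. Hence $\sum_i\nu_ih(T_i\cap T_j)\ge p\,h(T_j)$, that is, $\sum_i\nu_ig_{ij}\ge0$. Jensen's inequality now gives
$$\ln\sum_i\pi_ie^{\lambda g_{ij}}\ge\lambda\sum_i\nu_ig_{ij}-D(\nu\|\pi)\ge-c_j.$$

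*Binary step.* If some $\pi_j\ge p$, take $\nu=\pi$. Otherwise Proposition 3 gives
$$D(p\|\pi_1)\,D(p\|\pi_2)\le4\kappa_2^2\le c_1c_2.$$
So $D(p\|\pi_j)\le c_j$ for some $j$, and we take the $\nu$ with $\nu_j=p$.

*Triangle step.* Relabel so that $\pi_1\ge\pi_2\ge\pi_3$, and take $j=1$. The second condition in (6) reads $\nu_2,\nu_3\le1-p$. The vector $\pi$ is a convex combination of
$$(1,0,0),\qquad(\tfrac12,\tfrac12,0),\qquad(\tfrac13,\tfrac13,\tfrac13).$$
With $z=\max\{2p-1,\frac13\}$, let $\nu$ be the same convex combination of
$$(1,0,0),\qquad(p,1-p,0),\qquad(z,\tfrac{1-z}2,\tfrac{1-z}2).$$
Each of these three vectors satisfies the second condition, so $\nu$ does too. Their divergences from the corresponding vectors above are $0$, $2\kappa_2$ and $3\kappa_3$. Divergence is jointly convex, so $D(\nu\|\pi)\le3\kappa$. $\square$

Finding $\sigma$ takes a constant number of evaluations of $f$ and a linear program of constant size. It requires no knowledge of an optimal cover.

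### 2.3 An Algorithm with Exponent $K(\alpha)$

Inequality (5) controls one exponential moment of the score, and this alone does not make a nonnegative score likely enough. We therefore split a run into rounds and draw a fresh $\lambda$ in each. Put $\ell=\lceil m^{1/3}\rceil$, $B=\lceil m/\ell\rceil$ and $M=m^3$.

```
SAMPLE-COVER(G, f, β)        where f is normalized as in (3)
1  A := ∅
2  repeat B times                                        (rounds)
3      draw λ uniformly from {0, 1, ..., M}
4      repeat ℓ times, stopping early if A is a cover    (steps)
5          form the options and the distribution σ of Proposition 4
6          draw j from σ with probability 1 − 1/m, otherwise uniformly
7          A := A ∪ T_j
8  return A
```

**Theorem 1.** *For $1\le\alpha\le2$ and any nonnegative submodular $f$, a randomized algorithm finds an $\alpha$-approximation with probability at least $\frac23$, in polynomial space and time*
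$$\exp\big(K(\alpha)+O(m^{2/3}\log^2m)\big).$$
*A deterministic algorithm finds one within the same bound on the number of queries, though not necessarily on time.*

*Proof.* Assume (3), and that $m$ exceeds a sufficiently large absolute constant.

If $\alpha<1+1/m$, explore the whole branching tree. At $\beta=1$ we have $\kappa_2=\frac12\ln2$ and $\kappa=\frac13\ln3$, and direct substitution gives $\sum_je^{-c_j}\le1$ at every step. By Proposition 2 the tree has at most $e^{K(1)}=e^{K(\alpha)+O(\log m)}$ leaves. Following the types of an optimal cover leads to a leaf contained in that cover, so the best leaf is optimal.

Otherwise set $\beta=\alpha-1/m$. Fix any cover $R$, and measure all scores against $R$.

*One round.* Condition on the earlier rounds. The *outcome* of the current round is its sequence of options; the value drawn in line 3 is not recorded. Let $\mathbb P$ be the law of the outcome, $X\in[-1,2]$ its score, and $c\in[0,2\ell]$ its charge. By line 6, every outcome has probability at least $(3m)^{-\ell}$.

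Given that line 3 draws $\lambda$, applying (5) step by step shows that $e^{\lambda X+c}$ has expectation at least $(1-1/m)^\ell\ge\frac14$. Also $e^{\lambda X}\ge e^{\lfloor\lambda\rfloor X-1}$ for real $\lambda$. With $L=\ln(4e(M+1))$ we obtain

$$Z(\lambda):=\mathbb E_{\mathbb P}\,e^{\lambda X+c}\ge e^{-L}\qquad\text{for all real }\lambda\in[0,M].\tag{7}$$

Let $\lambda^*$ be the smallest minimizer of $Z$ on $[0,M]$. Define a law $\mathbb Q$ on outcomes by its log-density
$$\Lambda=\ln\frac{d\mathbb Q}{d\mathbb P}=\lambda^*X+c-\ln Z(\lambda^*).$$
Then $\mathbb E_{\mathbb Q}X=(\ln Z)'(\lambda^*)$. This derivative can be positive only if $\lambda^*=0$, and negative only if $\lambda^*=M$. Together with (7), this gives
$$0\le D(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\Lambda\le\lambda^*\mathbb E_{\mathbb Q}X+\mathbb E_{\mathbb Q}c+L\le\mathbb E_{\mathbb Q}c+L.$$

Put $\delta=(2\ell+L)/M$ and $Y=\max\{\Lambda,0\}-c-L-1$. We claim that

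$$\mathbb E_{\mathbb Q}X\ge-\delta,\qquad\mathbb E_{\mathbb Q}Y\le0.\tag{8}$$

If $\mathbb E_{\mathbb Q}X<0$, then $\lambda^*=M$ and the first bound follows from the preceding display. For the second, use the same display with $\max\{\Lambda,0\}\le\Lambda+e^{-\Lambda}$ and $\mathbb E_{\mathbb Q}e^{-\Lambda}=1$.

Since $\Lambda\le\ell\ln(3m)$, the variable $Y$ lies in an interval of length $W=\ell(2+\ln(3m))$. For $\theta=1/(W\sqrt B)$, Hoeffding's lemma gives

$$\mathbb E_{\mathbb Q}\,e^{\theta Y}\le e^{\theta^2W^2/8}=e^{1/(8B)}.\tag{9}$$

*All rounds.* Let $X_r,Y_r,\Lambda_r$ be these variables in round $r$. For $0\le k\le B$ define
$$\Psi_k=\sum_{r\le k}X_r+\frac1{6m}-(B-k)\delta-\frac1{100m}\exp\Big(\theta\sum_{r\le k}Y_r-\frac k{8B}\Big),\qquad\Phi^R_k=\Psi_k\exp\Big(\sum_{r\le k}\Lambda_r\Big).$$
By (8) and (9), $\Psi_k$ is a submartingale when each round is drawn from its law $\mathbb Q$. Therefore $\Phi^R_k$ is a submartingale under the actual law of the algorithm. Since $B\delta=O(m^{-2})$, we have $\Phi^R_0\ge1/(8m)$.

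Suppose a run ends with $\Phi^R_B>0$. Then $\sum_rX_r>-1/(6m)$, so by (3) and (4) its output satisfies

$$f(A)\le\beta f(R)+\frac1{6m}\le\alpha f(R).\tag{10}$$

Moreover $\sum_rX_r\le2$. Hence $\Psi_B\le3$, and positivity of $\Psi_B$ forces $\theta\sum_rY_r\le\ln(300m)+1$. Proposition 2 now yields
$$\sum_r\Lambda_r\le K(\beta)+B(L+1)+W\sqrt B\,\big(\ln(300m)+1\big)=:K',$$
where $K'=K(\alpha)+O(m^{2/3}\log^2m)$.

Thus $\Phi^R_B\le3e^{K'}$ on every run, while its expectation is at least $1/(8m)$. It follows that (10) holds with probability at least $e^{-K'}/(24m)$. Take $R$ optimal, run SAMPLE-COVER $\lceil48me^{K'}\rceil$ times, and keep the best output. This proves the randomized bound.

*Removing randomness.* We use the $\Phi^R_k$ as pessimistic estimators [16]. Maintain a list $\mathcal L$, initially containing all covers. At the start of a round, evaluate $f$ as needed throughout the round's tree of outcomes, which has $O(3^\ell)$ nodes. These values determine $\mathbb P$, and the next value of $\Phi^R$ for every outcome and every $R$. Choose an outcome that does not decrease $\sum_{R\in\mathcal L}\Phi^R$.

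At the end of the run this sum is at least $|\mathcal L|/(8m)$. So at least a fraction $e^{-K'}/(24m)$ of the list has $\Phi^R_B>0$ and satisfies (10). Delete those covers and start another run. Since $|\mathcal L|\le2^m$ initially, the list is empty after $\lceil24m^2e^{K'}\rceil$ runs. The best output is then an $\alpha$-approximation. $\square$

### 2.4 A Matching Lower Bound

**Theorem 2.** *Let $1\le\alpha<\beta<2$. Suppose $G$ has an induced subgraph that is a disjoint union of $k$ edges and $k'$ triangles, where $k+k'\ge1$, and where $k'=0$ unless $\beta\le\frac65$. Consider any algorithm that, for every monotone submodular $f$ with $f(\emptyset)=0$, finds an $\alpha$-approximation on $G$ with probability at least $\frac23$. Its worst-case number of queries is at least*
$$\tfrac23\exp\big(2k\,\kappa_2(\beta)+3k'\kappa_3(\beta)\big)-1.$$

*Proof.* Let $p=1/\beta$. Give weight $\theta_2=\ln\frac p{1-p}$ to each vertex of the $k$ edges, weight $\theta_3=\ln\frac{2p-1}{1-p}$ to each vertex of the $k'$ triangles, and weight zero to all other vertices. If $k'>0$, then $p\ge\frac56$ and $\theta_3\ge\ln4$. Write $w(S)$ for the weight of a set. Every cover has weight at least $\tau=k\theta_2+2k'\theta_3>0$.

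Form a cover $R$ by deleting from $V$ one uniformly random vertex of each of the $k+k'$ components, independently. Define
$$f_0(S)=\min\{w(S),\tau\},\qquad f_R(S)=\min\big\{w(S\setminus R)+\min\{w(S\cap R),p\tau\},\ \tau\big\}.$$
Both functions are monotone and submodular. Every cover has $f_0$-value $\tau$, whereas $f_R(R)=p\tau<\tau/\alpha$.

Fix any $S\subseteq V$. If $f_R(S)\ne f_0(S)$, then $w(S\cap R)>p\tau$ and $w(S\setminus R)<(1-p)\tau$, so
$$U:=\tfrac12\big(w(S\cap R)-w(S\setminus R)\big)>(p-\tfrac12)\tau.$$

The expectation of $e^U$ is a product over the components. An edge that meets $S$ in $0,1,2$ vertices contributes $1,\ \cosh(\theta_2/2),\ 1$ respectively. With $\rho=e^{\theta_3/2}\ge2$, a triangle that meets $S$ in $0,1,2,3$ vertices contributes
$$1,\qquad\frac{2\rho+\rho^{-1}}3,\qquad\frac{\rho^2+2}3,\qquad\rho.$$
The first two values are at most $\rho$. The third is at least $\rho$, because $(\rho-1)(\rho-2)\ge0$. By Markov's inequality,
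$$\Pr_R[f_R(S)\ne f_0(S)]\le\Big(\frac{e^{\theta_2}+1}2\,e^{-p\theta_2}\Big)^k\Big(\frac{e^{\theta_3}+2}3\,e^{-(2p-1)\theta_3}\Big)^{k'}=e^{-2k\kappa_2(\beta)-3k'\kappa_3(\beta)}.\tag{11}$$

Suppose the algorithm makes at most $q$ queries. Fix its random choices and run it on $f_0$. Its queries and output form at most $q+1$ sets that do not depend on $R$. If $f_R$ agrees with $f_0$ on all of them, the run on $f_R$ is identical and does not return a cover of value below $\tau$, so it fails. A union bound with (11), averaged over the random choices, gives $\frac23\le(q+1)\,e^{-2k\kappa_2(\beta)-3k'\kappa_3(\beta)}$. $\square$

**Corollary 1.** *For $1\le\alpha\le2$ and $0\le t\le m/3$, consider all $m$-vertex graphs with no induced union of more than $t$ disjoint triangles. The worst-case query complexity $q$ of $\alpha$-approximate SVC on this class, randomized or deterministic, satisfies*
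$$K(\alpha)-O(\log m)\ \le\ \ln(q+1)\ \le\ K(\alpha)+O(m^{2/3}\log^2m).$$

*Proof.* Theorem 1 is the upper bound. For the lower bound put $\beta=\alpha+1/m$. If $\beta\ge2$, then $K(\alpha)=O(\log m)$ and there is nothing to prove. Otherwise let $k'=t$ if $\beta<\alpha^*$ and $k'=0$ if not. Take $k'$ disjoint triangles, $k=\lfloor(m-3k')/2\rfloor$ disjoint edges, and an isolated vertex if needed. By Proposition 1, Theorem 2 applies, and its exponent is at least $K(\beta)-1=K(\alpha)-O(\log m)$. $\square$

### 2.5 Some Special Cases

Taking $t=\lfloor m/3\rfloor$ and $t=0$ in Corollary 1 gives the two rows of Table 1. By Proposition 1, the rows coincide exactly when $\alpha\ge\alpha^*$.

For $t=0$ the hard graph is a matching, so bipartite graphs also have exponent $\kappa_2(\alpha)$. The tractable bipartite problem of [3] additionally requires the objective to be a sum of one function for each side. Without that requirement, bipartiteness does not lower the exponent at any ratio $\alpha\ge\alpha^*$.

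Near ratio 2, the series in Proposition 3 gives $\kappa(2-\varepsilon)=\varepsilon^2/16+O(\varepsilon^3)$. For comparison, unweighted vertex-cover admits ratio $2-\varepsilon$ with time exponent $\varepsilon^{\Omega(1/\varepsilon)}$ [2].

## 3 Applications to Pattern Energies

Consider the energies of [3], over $n$ binary variables:
$$F(\boldsymbol x)=\sum_{i=1}^na_ix_i-\sum_{j\in V}b_j\prod_{i\in P_j}x_i\prod_{i\in Q_j}(1-x_i),\qquad b_j\ge0,\quad P_j\cap Q_j=\emptyset.$$
The conflict graph $G$ joins two patterns when they prescribe opposite values to some variable.

### 3.1 Approximating the Energy

As noted in [3], nonnegativity of $F$ is not enough to transfer an approximation ratio from SVC. Ratios do transfer if energy is measured from the termwise lower bound $F_0=\sum_i\min\{a_i,0\}-\sum_jb_j$.

**Corollary 2.** *For $1\le\alpha\le2$, one can find with probability at least $\frac23$, in time $e^{\kappa(\alpha)m+o(m)}\,\mathrm{poly}(n)$, an assignment $\boldsymbol x$ with $F(\boldsymbol x)-F_0\le\alpha(\min F-F_0)$.*

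*Proof.* Call $[a_i<0]$ the preferred value of $x_i$, and let $C_i$ be the set of patterns that prescribe the other value. Up to its constant term, the SVC objective of [3] is

$$f(S)=\sum_{j\in S}b_j+\sum_i|a_i|\,[C_i\not\subseteq S],\tag{12}$$

which is nonnegative and submodular. The patterns that an assignment $\boldsymbol x$ fails to match form a cover $S$ with $f(S)\le F(\boldsymbol x)-F_0$. Conversely, given a cover $S$, match all patterns outside $S$ and give the remaining variables their preferred values. This yields $F(\boldsymbol x)-F_0\le f(S)$. Now apply Theorem 1. $\square$

### 3.2 The Query Exponent of Pattern Objectives

Call a function of the form (12) a *pattern objective*. Every pattern objective arises together with every graph, since an edge can be created by one extra variable with $a_i=0$. These objectives form a proper subclass of the submodular functions, and Theorem 2 makes no claim about them. In fact their query exponent is discontinuous at $\alpha=1$.

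**Proposition 5.** *Consider SVC with oracle access to a pattern objective, with $m\ge3$ and no bound on $n$.*

*(a) Exact minimization needs $\Omega(3^{m/3})$ queries in the worst case, even with randomization.*

*(b) For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be determined from $m^{O(\sqrt m\log(2/\varepsilon))}$ nonadaptive queries, with no bound claimed on computation time.*

*Proof.* (a) Let $G$ consist of $\lfloor m/3\rfloor$ disjoint triangles and at most two isolated vertices. Put
$$f_0(S)=2^m|S|+\sum_{\emptyset\ne C\subseteq V}[C\not\subseteq S]=2^m|S|+2^m-2^{|S|}.$$
This is increasing in $|S|$, so all $3^{\lfloor m/3\rfloor}$ minimal covers are optimal. For a minimal cover $R$, inclusion–exclusion gives
$$f_R(S):=f_0(S)-[S=R]=f_0(S)+\sum_{C\supseteq R}(-1)^{|C\setminus R|}\,[C\not\subseteq S].$$
All coefficients remain nonnegative, so $f_R$ is a pattern objective. Its unique optimum is $R$, and it differs from $f_0$ only there. The union bound from Theorem 2 completes the argument.

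(b) We adapt the approximate inclusion–exclusion of Linial and Nisan [12]. Let $d=\lceil\sqrt m\log_2(6/\varepsilon)\rceil$, and query $f(V\setminus U')$ for every set $U'$ with $|U'|\le d$. Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. Since $d\ge2\sqrt m$, its largest root $\xi=\cos\frac\pi{2d}$ is at least $1-\frac1{2m}$. Define
$$\phi(s)=\frac{\mathcal T_d(\xi-(s-1)/m)}{\mathcal T_d(\xi+1/m)}.$$
The denominator is at least $\frac12(1+m^{-1/2})^d\ge3/\varepsilon$. Hence $\phi(0)=1$, $\phi(1)=0$, and $|\phi|\le\varepsilon/3$ on $[1,m]$.

Take $U\subseteq V$ of size $u>d$. For $0\le k\le d$ let $N_k(s)=\binom{u-s}k/\binom uk$, a polynomial of degree $k$ with $N_k(0)=1$. The queries determine the average of $f(V\setminus U')$ over the $k$-subsets $U'$ of $U$, which equals
$$\sum_{j\notin U}b_j+N_k(1)\sum_{j\in U}b_j+\sum_i|a_i|\big(1-N_k(|C_i\cap U|)\big).$$
Write $\phi=\sum_{k\le d}\gamma_kN_k$, so that $\sum_k\gamma_k=1$. Combining the averages with the weights $\gamma_k$ gives
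$$\sum_{j\notin U}b_j+\sum_{i:\,C_i\cap U\ne\emptyset}|a_i|\big(1-\phi(|C_i\cap U|)\big),$$
which is within a factor $1\pm\varepsilon/3$ of $f(V\setminus U)$. We thus have such an estimate for every set. A cover with the smallest estimate has ratio at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. $\square$

A solver that only evaluates the SVC objective, and is correct for all nonnegative submodular functions, therefore cannot improve the exponent in Corollary 2 at any ratio. At $\alpha=1$ this remains true for solvers that need only handle pattern objectives. Our lower bounds do not restrict algorithms that read the terms of an explicitly given energy.
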